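# Feature learning without alignment: Stable-rank sample complexity and scaling laws of quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdogdu, Tong, Vural and Yu derived a scaling law for online stochastic gradient descent (SGD) on quadratic networks with anisotropic Gaussian inputs. Their theorem requires a teacher aligned with the covariance $\Sigma$, a wide student, and a learning rate tied to the initialization. For $\|\Sigma\|_2=1$, its best sample complexity is $\tilde O(\operatorname{tr}\Sigma)$. We prove that the same law holds with $\tilde O(\operatorname{tr}\Sigma^2)$ samples, at every width and from the standard initialization. For eigenvalues $i^{-\beta}$ with $0<\beta<1$, this lowers $d^{1-\beta}$ to $d^{\max(1-2\beta,0)}$. Up to logarithms, no method whose weight updates lie in the span of the inputs can do better. We also remove the alignment assumption when the initialization is small relative to the learning rate. The limiting risk curve is then an explicit staircase, which yields the worst-case exponent over teacher orientations and new exponents for random teachers.

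## 1 Introduction

The test loss of large networks often falls as a power of the data and model sizes [KMH+20]. In solvable models of feature learning, such laws arise because many latent directions are learned one after another [BEVW25, RNWL25]. The work [ETVY26] brought anisotropic inputs into this picture through the model

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma).\tag{1.1}$$

It assumes that $\lambda_j\asymp j^{-\alpha}$, that $\Sigma$ has eigenvalues $\sigma_j\asymp j^{-\beta}$, and that the teacher is *aligned*: $\theta_j$ is the $j$-th eigenvector of $\Sigma$ and the $\lambda_j$ decrease. Its Theorem 1 shows that a student of width $m\gg\operatorname{polylog}d$ has excess risk of order

$$t^{-\frac{2\alpha+2\beta-1}{\alpha+2\beta}}+m^{-(2\alpha+2\beta-1)}\tag{1.2}$$

at normalized time $t$. Up to logarithms, the learning rate there equals the initialization variance. One unit of $t$ therefore costs $\tilde O(d)$ samples from the standard initialization, and $\tilde O(\operatorname{tr}\Sigma)$ from a rescaled one. The authors conjecture that this coupling is unnecessary, which leads to our first question.

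> **Q1:** How many samples does SGD need when the learning rate is chosen freely?

They also leave open the relaxation of alignment. Without it, the diagonal flow on which their proof relies is unavailable.

> **Q2:** Which risk curve does SGD follow when the teacher and the covariance do not commute?

### 1.1 Our Contributions

Normalize $\|\Sigma\|_2=1$ and let $\nu:=\operatorname{tr}\Sigma^2$ be the stable rank.

| Result | Teacher | Width | Initialization | Samples per unit of $t$ |
|---|---|---|---|---|
| [ETVY26] | aligned | $\gg\operatorname{polylog}d$ | standard | $\tilde O(d)$ |
| [ETVY26] | aligned | $\gg\operatorname{polylog}d$ | rescaled | $\tilde O(\operatorname{tr}\Sigma)$ |
| Theorem 1(a) | aligned | any | standard | $\tilde O(\nu)$ |
| Theorem 1(b) | any orientation | any | standard if $\beta\ge\frac12$, smaller otherwise | $\tilde O(\nu)$ |

Table 1: Guarantees for online SGD under power-law covariance.

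1. In Section 3.2, we decouple the learning rate from the initialization and prove (1.2) with $\tilde O(\nu)$ samples. For $\beta\ge1/2$, the cost from the standard initialization falls from $\tilde O(d)$ to $\operatorname{polylog}d$.
2. The same theorem gives the limiting risk curve without alignment. Section 3.3 derives the resulting exponents.
3. In Section 4, we show that $\Omega(\nu)$ samples are necessary for a class of methods that contains SGD with any schedule, batch size or number of passes.

### 1.2 Additional related works

**Scaling laws for quadratic networks.** An exact staircase for isotropic inputs appears in [BEVW25]. The dependence of empirical minimizers on width and data is studied in [GTX+26]. For anisotropic inputs, [BLMI26, BBHI26] analyze population dynamics with one teacher neuron.

**Saddle-to-saddle dynamics.** Learning one rank at a time from small initialization is the subject of [LLL21]. Our recursion (3.1) is the analogue of one conjectured in [KMC+25] for gradient flow on linear networks. We prove it for SGD on quadratic networks in diverging dimension.

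**Borrowed techniques.** Exterior powers are a classical tool for random matrix products [BL85], and are used for gradient flow in [Lon26]. Coupling two runs near a saddle comes from [JGN+17], and bounding displacement by loss decrease from [JNJ18]. Inequality (A.3) is the volume sampling bound of [DRVW06].

**Comparison with [ETVY26].** That paper describes $\tilde O(\operatorname{tr}\Sigma)$ as information-theoretically optimal. Corollary 1 shows that polynomially fewer samples suffice for $0<\beta<1$. Its formal theorem and ours both carry an additive $o(1)$ error, so both describe the power law at fixed $t$ as $d\to\infty$.

## 2 Background and Problem Setting

**Notation.** Limits are taken as $d\to\infty$, and all parameters may depend on $d$. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$. We write $\mu_i(\cdot)$ and $\mathsf s_i(\cdot)$ for eigenvalues and singular values in decreasing order. An unmarked norm is Euclidean or Frobenius, and $\|\cdot\|_2$ is the operator norm.

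### 2.1 Student-teacher Setting

**Teacher Network.** Data follow (1.1), with $\lambda_j>0$, $\Sigma\succ0$ and $\|\Sigma\|_2=1$. The noise is independent and centered, with $\mathbb E\varepsilon^4\le C$. It may vanish. Put

$$T=\sum_j\lambda_j\theta_j\theta_j^\top,\qquad T^*=\Sigma^{1/2}T\Sigma^{1/2},\qquad \tau_j=\mu_j(T^*),\qquad R_k=\sum_{j>k}\tau_j^2 .$$

**Assumption 1.** *We have $\|T^*\|\le C$ and $\liminf_d(\tau_j-\tau_{j+1})>0$ for every fixed $j$. Moreover, $\lim_{u\downarrow0}\limsup_d\|\mathbf 1\{\Sigma\le u\}T^*\|_2=0$.*

Here $\mathbf 1\{\Sigma\le u\}$ is a spectral projector. The last condition holds whenever $\|T\|_2\le C$. The aligned model with $\lambda_j=j^{-\alpha}$, $\sigma_j=j^{-\beta}$, $\alpha+\beta>1/2$ and $r\to\infty$ satisfies the assumption.

**Student Network.** For $W\in\mathbb R^{d\times m}$, the student is $\hat y=\frac1m\|W^\top x\|^2-b$. With $M=\frac1m\Sigma^{1/2}WW^\top\Sigma^{1/2}$, its excess risk is

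$$\mathcal R=\tfrac12\mathbb E(y-\hat y)^2-\tfrac12\mathbb E\varepsilon^2=\|T^*-M\|^2+\tfrac12(b-\operatorname{tr}M)^2 .$$

## 3 Main Result: Risk characterization with stable-rank sample size

### 3.1 Warm-up: Emergence times

Let $T^*_{\le k}$ be the best rank-$k$ approximation of $T^*$, and set

$$A_k=\Sigma^{1/2}(T^*-T^*_{\le k})\Sigma^{1/2},\qquad a_j=\mu_j(A_0)=\mu_j(\Sigma T\Sigma).$$

The matrix $A_k$ drives the small components of the student once $k$ features have been learned. Define $t_0=0$ and, for $j\le\operatorname{rank}T$, define $t_j$ recursively by

$$\sum_{k=0}^{j-1}(t_{k+1}-t_k)\,\mu_{j-k}(A_k)=1.\tag{3.1}$$

The limiting curve is $\bar R(t):=R_{k(t)}$, where $k(t)=\#\{1\le j\le m:t_j\le t\}$.

**Proposition 1.** *The $t_j$ are nondecreasing, and $1/\mu_1(A_{j-1})\le t_j\le1/a_j$. For an aligned teacher, $t_j=1/(\sigma_j^2\lambda_j)$.*

### 3.2 Discrete dynamics and sample complexity

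Each step uses one fresh sample:

$$W\leftarrow W+\tfrac\eta2(y-\hat y)\,xx^\top W,\qquad b\leftarrow b-\tfrac\eta\delta(y-\hat y).\tag{SGD}$$

The entries of $W_0$ are independent $\mathcal N(0,1/\rho)$ variables, and $b_0$ is bounded or standard Gaussian. The parameter $\delta\in(0,1]$ is fixed, so no separation of time scales is needed. Let $\mathcal R(n)$ be the excess risk after $n$ steps, and put

$$L:=\frac12\log\frac{\rho}{1+\eta\operatorname{tr}\Sigma}.$$

**Theorem 1.** *Let Assumption 1 hold and let the width $m\ge1$ be arbitrary. Suppose that $L\to\infty$ and $\eta\nu L\to0$, and that one of the following holds:*

*(a) the teacher is aligned and $\rho\ge(\operatorname{tr}\Sigma)^{1+c_0}$ for a constant $c_0>0$;*

*(b) $\log^2(1/\eta)=o(L)$.*

*Then, for every fixed $t>0$ with $\liminf_d\min_j|t-t_j|>0$,*

$$\mathcal R(\lfloor tL/\eta\rfloor)-\bar R(t)\longrightarrow0\quad\text{in probability.}$$

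**Remark 1.**

- *Case (a) puts no lower bound on $\eta$. If $\eta\le e^{-\sqrt L}$, it also allows any $\delta\in[L^{-C},1]$. This includes the two-time-scale algorithm of [ETVY26] from the standard initialization.*
- *For any covariance, case (b) holds with $\rho=\exp(\log^3d)$ and $\eta=1/(\nu\log^4d)$. This uses $O(t\nu\log^7d)$ samples.*
- *Without alignment, population gradient flow can follow a different curve. Take $m=1$, bounded $\operatorname{tr}\Sigma$, and diagonal $\Sigma,T^*$ whose two leading teacher coordinates have $(\sigma,\tau)=(\frac12,1)$ and $(1,0.9)$. Along the flow, the corresponding weights $u',u''$ satisfy $\frac d{ds}\log(u'^2/|u''|)=0.1$. The risk thus cannot approach $R_1$ before $t=10$, although $t_1\le1/0.9$.*

In the next two corollaries, $\sigma_i=i^{-\beta}$ and $\lambda_j=j^{-\alpha}$, with $\alpha,\beta>0$, $\alpha+\beta>1/2$ and $r\to\infty$. Thus $\nu$ has order $d^{1-2\beta}$, $\log d$ or $1$ for $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$, respectively.

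**Corollary 1.** *Take an aligned teacher, $\rho=d$ and $\eta=1/(\nu\log^2d)$. For every width and every fixed $t\ge1$, w.h.p.*

$$\mathcal R(\lceil t\nu\log^3d\rceil)\asymp t^{-\frac{2\alpha+2\beta-1}{\alpha+2\beta}}+m^{-(2\alpha+2\beta-1)},$$

*with constants depending only on $\alpha$ and $\beta$.*

For $\beta\ge1/2$, these hyperparameters also satisfy (b), so Theorem 1 applies to them without alignment.

### 3.3 Exponents without alignment

**Corollary 2.** *Fix $t\ge2$ and let $d$ be large. Constants below do not depend on $t$ or $m$.*

*(i) For any orthonormal $\theta_j$ satisfying Assumption 1,*

$$\bar R(t)\lesssim m^{-(2\alpha+2\beta-1)}+\begin{cases}t^{-\frac{2\alpha+2\beta-1}{\alpha+2\beta}},&\alpha<1,\\ t^{-1}\log t,&\alpha=1,\\ t^{-1},&\alpha>1.\end{cases}$$

*No larger time exponent holds for all orientations.*

*(ii) Let $\alpha,\beta>1$, $r=d$ and $\Sigma$ be diagonal. Let the $\theta_j$ be the columns of the upper left $d\times d$ block of an infinite standard Gaussian array. Almost surely, Assumption 1 holds and*

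$$\bar R(t)\asymp t^{-\frac{2\alpha+2\beta-3}{\alpha+2\beta-1}}+m^{-(2\alpha+2\beta-3)}.$$

For $\alpha<1$, the aligned teacher therefore has the worst exponent. For $\alpha>1$, misalignment can lower the exponent to any value above $1$.

## 4 A Matching Lower Bound

The gradient of the loss in $W$ has columns parallel to the input. Hence the next theorem covers any step sizes, momentum and data reuse.

**Theorem 2.** *Suppose that $\|T^*\|\le C$, $\operatorname{tr}\Sigma/\rho\to0$ and $1\le N=o(\nu)$. W.h.p., every $(W,b)$ for which the columns of $W-W_0$ lie in $\operatorname{span}(x_1,\dots,x_N)$ satisfies $\mathcal R\ge\|T^*\|^2-o(1)$.*

With $o(\nu)$ samples, such methods do no better than predicting zero.

## 5 Overview of Proof Techniques

**Why the stable rank appears.** The risk depends on $W$ only through $U=\Sigma^{1/2}W/\sqrt m$. One step moves $U$ along $\Sigma z$ with $z\sim\mathcal N(0,I)$, and $\mathbb E\|\Sigma z\|^2=\nu$. The noise in $U$ is therefore small even when the noise in $W$ is large. Each step also multiplies $U$ by a rank-one perturbation of the identity, so exterior powers track exponentially small singular values with small relative error.

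**General teachers.** The total loss decrease is bounded, so the parameters barely move on most time blocks. If a volume grows too slowly on such a block, we reflect one input in a way that preserves its residual. The two resulting runs separate exponentially, so slow growth cannot have probability close to one. Repeating this argument forces the rates in (3.1).

**Aligned teachers.** When $\eta\operatorname{tr}\Sigma\gg1$, early noise overwhelms the initial signal. A central limit theorem shows that it acts as a new Gaussian initialization, which explains the formula for $L$. We then rescale the rows of $U$ so that a cone argument applies on each plateau.

## 6 Conclusion

The stable rank governs the sample complexity of SGD in this model, and the spectra of the matrices $A_k$ govern its risk curve.

**Limitations and future work.** We prove convergence in probability, whereas [ETVY26] gives polynomially small failure probabilities. For $\beta<1$, case (a) does not include their rescaled choice $\rho=\operatorname{tr}\Sigma\cdot\operatorname{polylog}d$, although Corollary 1 uses fewer samples than that choice. For misaligned teachers with $\beta<1/2$, we need a quasi-polynomially small initialization. Removing this requirement remains open.

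## A Preliminaries for Proofs

**Conventions.** We index iterates by $s=\eta n\le\bar tL$, with $\bar t$ fixed, and write $\int$ for $\eta\sum$. By tightness we may condition on a bounded $b_0$. It suffices to prove each limit along a subsequence of any given subsequence. We therefore assume that the bounded deterministic scalars we name converge, and that $m$ is constant or diverges.

Assumption 1 gives $a_j\ge u(\tau_j-2\|\mathbf 1\{\Sigma\le u\}T^*\|_2)$. Hence $a_j\ge c_j>0$ and $\sigma_j\ge a_j/\tau_1\ge c_j'>0$ for fixed $j$.

**Dynamics.** Write $x=\Sigma^{1/2}z$ and

$$U=\Sigma^{1/2}W/\sqrt m,\quad \Phi=(U,b),\quad\Delta=T^*-M,\quad q=b-\operatorname{tr}M,\quad S=\Delta+\tfrac q2I.$$

Then

$$U_{s+\eta}=(I+\tfrac\eta2\mathsf r\,\Sigma zz^\top)U_s,\quad b_{s+\eta}=b_s-\tfrac\eta\delta\mathsf r,\quad \mathsf r=z^\top\Delta z-\operatorname{tr}\Delta+q+\varepsilon.\tag{A.1}$$

The *drift* of a process is its conditional mean increment divided by $\eta$. The drift of $\Phi$ is $(\Sigma SU,-q/\delta)=-\mathcal P\nabla\mathcal R$, where $\mathcal P(D,e)=(\Sigma D/4,e/\delta)$.

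On bounded sets of $\Phi$, Hölder's inequality and Gaussian moment bounds show that an increment has second moment at most $C\eta^2\nu$. For two states given the same sample, the difference of the increments has second moment at most $C\eta^2\nu\|\Phi-\Phi'\|^2$.

Put $\mathsf w^2=\operatorname{tr}\Sigma/\rho=\mathbb E\|U_0\|^2$ and $\Gamma=\mathsf we^L$. Then $\frac12\le\Gamma^2\le\min(\operatorname{tr}\Sigma,1/\eta)$. In case (a), $\log\Gamma\le L/(1+c_0)$. In case (b), $\log\Gamma=o(L)$. In both cases $\mathsf w\le e^{-cL}$.

**Exterior powers.** Let $\wedge^jU$ be the matrix of $j\times j$ minors of $U$. Define $B^{[j]}$, which is linear in $B$, by $\wedge^je^{sB}=e^{sB^{[j]}}$. For symmetric $B$, its eigenvalues are the sums of $j$ eigenvalues of $B$ with distinct indices. In general, $\|B^{[j]}\|_2\le j\|B\|_2$ and $\langle\xi,B^{[j]}\xi\rangle\le\sqrt j\|B\|\|\xi\|^2$. With $\iota_z$ denoting contraction,

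$$\wedge^j(I+uz^\top)\xi=\xi+(uz^\top)^{[j]}\xi=\xi+u\wedge\iota_z\xi,\qquad\mathbb E\|\iota_z\xi\|^2=j\|\xi\|^2.\tag{A.2}$$

So for any fixed matrix $O$, the process $\xi=\wedge^j(UO)$ has drift $(\Sigma S)^{[j]}\xi$. Its increments have second moment at most $C\eta^2\nu\|\xi\|^2$ while $\Phi$ is bounded.

Set

$$\mathcal V_j(U)=\|\wedge^jU\|^2=\sum_{|I|=j}\prod_{i\in I}\mathsf s_i^2,\qquad\Lambda_j=\tfrac12\log\mathcal V_j,\qquad\pi_j=\sum_{i>j}\mathsf s_i^2.$$

We have $(j+1)\mathcal V_{j+1}=\sum_{|I|=j}\prod_{i\in I}\mathsf s_i^2\sum_{i\notin I}\mathsf s_i^2$, and every set of $j+1$ indices contains one above $j$. Therefore

$$\pi_j/(j+1)\le\mathcal V_{j+1}/\mathcal V_j\le\pi_j.\tag{A.3}$$

**Lemma 1.** *Let $D_{s+\eta}=D_s+\eta(g_s+\chi_s)$ have drift $g_s$ before a stopping time $\mathcal T\le\bar tL$. Let $\nu'\ge1$ satisfy $\eta\nu'L\to0$. Assume one of the following before $\mathcal T$.*

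*(i) $\|D_s\|\le C$ and $\mathbb E_s\|g_s+\chi_s\|^2\le C\nu'$, and $f$ has its first two derivatives bounded on bounded sets, uniformly in $d$.*

*(ii) $D_0\ne0$ and $\mathbb E_s\|g_s+\chi_s\|^2\le C\nu'\|D_s\|^2$, and $f(D)$ is $\log\|D\|$ or $\langle D,\mathcal AD\rangle/\|D\|^2$ with $\|\mathcal A\|_2\le C$.*

*Then, uniformly over such processes,*

$$\sup_{s\le\mathcal T}\Big|f(D_s)-f(D_0)-\int_0^s\langle\nabla f(D),g\rangle\Big|=o_P(1).$$

*In case (i), also $\sup_{s\le\mathcal T}\|\int_0^s\chi\|=o_P(1)$.*

*Proof.* The squared increments, divided by $\|D_s\|^2$ in case (ii), have expected sum $O(\eta\nu'L)$. Thus every step is small and the Taylor remainders sum to $o_P(1)$. The martingale terms have second moment $O(\eta\nu'L)$, so Doob's inequality applies. ∎

We call $\langle\nabla f,g\rangle$ the *rate* of $f$. If the rate is nonnegative whenever $f$ lies in a fixed interval, then w.h.p. $f$ never crosses that interval downward. We refer to this as the *barrier argument*.

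**Lemma 2.** *W.h.p., $\|\Phi_s\|\le C$ for all $s\le\bar tL$, and uniformly on this range*

$$\mathcal R_s=\mathcal R_0-\int_0^s\big(4\|\Sigma^{1/2}SU\|^2+q^2/\delta\big)+o(1).\tag{A.4}$$

*For fixed $j\le m$, we have $\Lambda_j(0)=j\log\mathsf w+O_P(1)$ and $|\Lambda_j(s)-\Lambda_j(s')|\le C_j|s-s'|+o_P(1)$.*

*Proof.* The upper bound at time zero follows from $\mathcal V_j\le\|U\|^{2j}$.

For the lower bound, let $Z$ be a $d\times j$ standard Gaussian matrix. By Gram–Schmidt, $\det(Z^\top\Sigma Z)$ is a product of $j$ factors. Conditionally on the earlier columns, each factor is a nonnegative Gaussian quadratic form $F$ with mean at least $\sum_{i\ge j}\sigma_i\ge c\operatorname{tr}\Sigma$. The bound $\mathbb Ee^{-\lambda F}\le(1+2\lambda\mathbb EF)^{-1/2}$ gives $\mathbb P(F\le u\mathbb EF)\le2\sqrt u$. Thus $\det(Z^\top\Sigma Z)/(\operatorname{tr}\Sigma)^j$ is bounded away from zero in probability. By Markov's inequality, the same bound holds for half of the $\binom mj\ge(m/j)^j$ column subsets of $\sqrt\rho\,W_0$. Cauchy–Binet gives the claim.

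Now stop when $\|\Phi\|$ exceeds a large constant $C_1$. Lemma 1 gives (A.4) up to this time. Hence $\|\Delta\|$, $|q|$ and $\int q^2$ are bounded independently of $C_1$. The rate of $\Lambda_J$ is at most $\sqrt J\|\Delta\|+J|q|/2$, so

$$\Lambda_J\le-cJL+C\sqrt J\,\bar tL+o(L).$$

Fix $J$ large enough to make this negative. By (A.3), $\pi_{J-1}\le(J!\,\mathcal V_J)^{1/J}=o(1)$; if $J>m$, then $\pi_{J-1}=0$. So $\|U\|^2\le J\|M\|_2+o(1)$ and $|b|\le|q|+\|U\|^2$ are bounded independently of $C_1$. W.h.p. the process is therefore never stopped. The Lipschitz bound follows from Lemma 1. ∎

**Lemma 3.** *For fixed $k$ and $X\in\mathbb R^{d\times k}$, we have $\|T^*-XX^\top\|^2\ge R_k+c\|XX^\top-T^*_{\le k}\|^2$.*

*Proof.* Assume $k\ge1$. Let $P$ be a rank-$k$ projector with $PX=X$, and let $P_k$ be the top spectral projector of $T^*$. The left side equals $\|T^*\|^2-\|PT^*P\|^2+\|PT^*P-XX^\top\|^2$. Moreover,

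$$\|PT^*P\|^2\le\operatorname{tr}(PT^{*2})\le\sum_{i\le k}\tau_i^2-\tfrac12(\tau_k^2-\tau_{k+1}^2)\|P-P_k\|^2.$$

Conclude with $\|PT^*P-T^*_{\le k}\|\le C\|P-P_k\|$. ∎

## B Proofs for Main Results

Theorem 1(b) is proved in Appendix C, and Theorem 1(a) in Appendix D.

### B.1 Proof of the other statements in Section 3

*Proof of Proposition 1.* The difference $A_k-A_{k+1}$ is positive semidefinite of rank one. By interlacing, $a_j\le\mu_{j-k}(A_k)\le\mu_1(A_{j-1})$. Also $\mu_{j-k}(A_k)\le\mu_{j-1-k}(A_k)$, so by induction the terms $k<j-1$ of (3.1) sum to at most one. This gives $t_j\ge t_{j-1}$, and then both bounds. For aligned teachers the bounds coincide. ∎

In particular $t_j\ge1/\tau_j\ge c\sqrt j$, so boundedly many jumps occur before $\bar t$.

*Proof of Corollary 1.* Case (a) holds and $L\asymp\log d$. We have $t_j=j^{\alpha+2\beta}$, and $R_k\asymp(k+1)^{1-2\alpha-2\beta}$ for fixed $k$ and large $d$. Apply Theorem 1 at non-jump times on either side of $t\log d/L$, and use (A.4). ∎

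*Proof of Corollary 2(i).* Singular value inequalities give $\tau_{2i-1}\le\sigma_i\lambda_i$ and $a_{2i-1}\le\sigma_i^2\lambda_i$. The first of these handles the case $k(t)=m$.

If $k=k(t)<m$, Proposition 1 gives $a_{k+1}<1/t$. Let $\Pi$ project away from the top $k$ eigenvectors of $T^{1/2}\Sigma^2T^{1/2}$, and put $T_2=T^{1/2}\Pi T^{1/2}\preceq T$. Then $T-T_2$ has rank at most $k$, and $\mu_i(\Sigma T_2\Sigma)=a_{k+i}$. By the Eckart–Young theorem and von Neumann's trace inequality,

$$R_k\le\operatorname{tr}(T_2\Sigma T_2\Sigma)\le\sum_i\lambda_ia_{k+i}\lesssim\sum_ii^{-\alpha}\min(t^{-1},i^{-\alpha-2\beta}).$$

Summing gives the bound.

For sharpness, let $\theta_j$ be the eigenvector of $\Sigma$ with index $\lfloor j^u\rfloor$, where $u\ge1$. Then $t_j=1/a_j$, and the time exponent is $1+(\alpha-1)/(\alpha+2u\beta)$. Take $u=1$ if $\alpha\le1$, and $u$ large otherwise. ∎

*Proof of Corollary 2(ii).* A standard Gaussian matrix $Z$ satisfies $\mathbb E\|D_1ZD_2\|_2\le C(\|D_1\|_2\|D_2\|+\|D_1\|\|D_2\|_2)$. If it has size $j\times2j$, then $\mathbb E\,\mathsf s_j(Z)\ge\sqrt{2j}-\sqrt j$ [Ver18]. Let $\mathsf Z$ be the array and $\mathsf D=\operatorname{diag}(\lambda_j)$. Gaussian concentration and Borel–Cantelli give, for all $j$ and with random constants,

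$$\mathsf s_j(\mathsf Z_{\le j,\le2j})^2\ge cj,\quad\|\Sigma_{>j}^{1/2}\mathsf Z_{>j,>j}\mathsf D_{>j}^{1/2}\|_2^2\le Cj\sigma_j\lambda_j,\quad\|\Sigma_{>j}^{1/2}\mathsf Z_{>j,\le2j}\|_2^2\le Cj\sigma_j.$$

For $2j\le d$, the first bound gives $\tau_j\gtrsim j\sigma_j\lambda_j$ and $a_j\gtrsim j\sigma_j^2\lambda_j$. The second gives $\tau_{2j+1}\lesssim j\sigma_j\lambda_j$.

Split a vector $x$ after coordinate $j$ and use $x^\top Tx\ge\lambda_{2j}\|\mathsf Z_{\cdot,\le2j}^\top x\|^2$. The first and third bounds yield $j\lambda_j\|x\|^2\lesssim x^\top(T+\tau_j\Sigma^{-1})x$. Since $T^*-T^*_{\le j-1}\preceq2\tau_j^2(T^*+\tau_j)^{-1}$,

$$\mu_1(A_{j-1})\le2\tau_j^2\|(T+\tau_j\Sigma^{-1})^{-1}\|_2\lesssim j\sigma_j^2\lambda_j.$$

Hence $t_j\asymp j^{\alpha+2\beta-1}$ and $R_k\asymp(k+1)^{3-2\alpha-2\beta}$.

It remains to check Assumption 1. The matrices $T^*$ converge in trace norm to $T_1$, where $T_n=\sum_{j\ge n}\lambda_ju_ju_j^\top$ and the $u_j$ are independent Gaussian vectors with full support in $\ell^2$. So it suffices to show that the positive eigenvalues of $T_1$ are simple.

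Suppose that $\tau>0$ is a multiple eigenvalue of $T_n$. Some eigenvector is orthogonal to $u_n$, so $\tau$ is an eigenvalue of $T_{n+1}$. Almost surely $u_n$ has nonzero projection on every eigenspace of $T_{n+1}$. Call this projection $w$. For $x\in\ker(T_n-\tau)$, we get $0=w^\top(T_n-\tau)x=\lambda_n\|w\|^2u_n^\top x$. So $\tau$ is a multiple eigenvalue of $T_{n+1}$ as well. Iterating contradicts $\|T_n\|_2\to0$. ∎

### B.2 Proof of Theorem 2

Let $Z=[z_1,\dots,z_N]$, and let $\Pi$ project onto the range of $\Sigma Z$. Bernstein's inequality and a net argument give

$$\|Z^\top\Sigma^2Z-\nu I\|_2\le C\big(\sqrt{\nu(N+u)}+N+u\big)$$

with probability at least $1-2e^{-u}$. Taking $u=\sqrt\nu$, we obtain $\|\Pi T^*\|^2\le\frac2\nu\|Z^\top\Sigma T^*\|^2=O_P(N/\nu)$. Every $W$ in the theorem has $\Pi^\perp U=\Pi^\perp U_0$. Therefore

$$\|T^*-M\|\ge\|\Pi^\perp(T^*-M)\Pi^\perp\|\ge\|T^*\|-2\|\Pi T^*\|-\|U_0\|^2=\|T^*\|-o_P(1).\qquad∎$$

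## C SGD Analysis: General teachers

Assume (b), and choose $\log(1/\eta)\ll h\ll H\ll\sqrt L$. Divide time into *blocks* of length $H$, and blocks into *windows* of length $h$.

### C.1 Most blocks are calm

A block is *calm* if $\|\Delta U\|+|q|\le\omega$ at its start and $\Phi$ stays within $\omega$ of its starting value.

**Lemma 4.** *For some deterministic $\omega\to0$, the fraction of blocks that are not calm is $o_P(1)$.*

*Proof.* By Lemma 1 and Cauchy–Schwarz, the squared displacement in a block is at most $CH$ times that block's share of the integral in (A.4), plus $o_P(1)$. Its average over blocks is $O(H^2/L)+o_P(1)$. Since $\int q^2\le C$, it remains to show that $\int\|\Delta U\|^2=o_P(L)$.

Let $\Pi=\mathbf 1\{\Sigma\le L^{-1/2}\}$ and $\tilde U_s=\int_0^s\Sigma SU=U_s+o_P(1)$. Assumption 1 gives $\|\Pi T^*\|_2\to0$, so

$$0\le\|\Pi\Sigma^{-1/2}\tilde U_{\bar tL}\|^2=2\int\langle\Pi\tilde U,SU\rangle+O(\eta L)=-2\int\|\Pi M\|^2+o_P(L).$$

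Finally, $\|\Delta U\|\le L^{1/4}\|\Sigma^{1/2}SU\|+C(\|\Pi T^*\|_2+\|\Pi M\|+|q|)$. Square, integrate and use (A.4). ∎

### C.2 Perturbed linear dynamics

A bounded sequence of operators $\mathcal B$ is *tame* if there are symmetric operators $\mathcal A$ with two properties.

- **(T1)** For every $\zeta>0$ there is $\mathcal G$ with $\|\mathcal G\|_2,\|\mathcal G^{-1}\|_2\le C_\zeta$ and $\|\mathcal G^{-1}\mathcal B\mathcal G-\mathcal A\|_2\le\zeta$.
- **(T2)** For every $\epsilon>0$ there is $\epsilon'>0$ such that each interval of length $\epsilon$ in $[\epsilon,\infty)$ contains an interval of length $\epsilon'$ free of eigenvalues of $\mathcal A$.

A direct sum of two tame sequences is tame. A process as in Lemma 1(ii) is *$(\mathcal B,\theta)$-driven* if $\|g_s-\mathcal BD_s\|\le\theta\|D_s\|$. Statements about such a process hold up to its stopping time. For $\theta\le1$ and fixed $s$, Duhamel's formula and Grönwall's inequality in mean square give

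$$\|D_s-e^{s\mathcal B}D_0\|\le(C_s\theta+o_P(1))\|D_0\|.\tag{C.1}$$

**Lemma 5.** *Let $\mathcal B$ be tame and $\epsilon>0$. There are $\theta,C_*>0$ such that every $(\mathcal B,\theta)$-driven process satisfies (i) and (ii) w.h.p., for each fixed $\gamma\ge\epsilon$.*

*(i) $\|D_s\|\le C_*e^{(\mu_1(\mathcal A)+\epsilon)s}\|D_0\|$.*

*(ii) If $s_0\le s_1\le s_2\le s_3$ and $\|D_{s_1}\|\ge C_*e^{\gamma(s_1-s_0)}\|D_{s_0}\|$, then $\|D_{s_3}\|\ge C_*^{-1}e^{(\gamma-\epsilon)(s_3-s_2)}\|D_{s_2}\|$.*

*(iii) Suppose that bounded vectors $E$ satisfy $\liminf_d\|e^{s\mathcal B}E\|\ge ce^{\gamma s}$ for some $\gamma>0$ and all $s\ge0$. For small enough $\theta$, any $(\mathcal B,\theta)$-driven process with $\|D_0/\lambda-E\|\le\theta$ and $|\lambda|\ge\eta^3$ w.h.p. is stopped or exceeds $1/\eta$ in norm by time $h/2$.*

*Proof.* By (T2), the interval $[\gamma-2\epsilon/3,\gamma-\epsilon/3]$ contains a spectral gap of length $\epsilon'$. Choose $\zeta$ and then $\theta$ so that $\tilde D=\mathcal G^{-1}D$ is $(\mathcal A,\epsilon'/4)$-driven.

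Let $\varrho=\langle\tilde D,\mathcal A\tilde D\rangle/\|\tilde D\|^2$ and $x=\|(\mathcal A-\varrho)\tilde D\|/\|\tilde D\|$. The rate of $\varrho$ is at least $2x(x-\epsilon'/4)$, and $x$ is at least the distance from $\varrho$ to the spectrum. By the barrier argument, $\varrho$ cannot cross the middle half of the gap downward.

The rate of $\log\|\tilde D\|$ is within $\epsilon'/4$ of $\varrho$. With $C_*=2C_\zeta^2$, this gives (i). The hypothesis of (ii) forces $\varrho\ge\gamma-\epsilon'/4$ at some time before $s_1$. Afterwards $\varrho\ge\gamma-2\epsilon/3$, which gives (ii).

For (iii), apply (ii) with rate $\gamma/2$ and tolerance $\gamma/4$. By (C.1), its hypothesis holds at a large fixed time once $\theta$ is small. Then use $h\gg\log(1/\eta)$. ∎

### C.3 One block

Fix $1\le j\le m$. Start a block from a bounded deterministic state $\Phi^\circ$ with

$$\operatorname{rank}U^\circ\ge j,\qquad\pi_j(U^\circ)\le e^{-\sqrt L},\qquad\|\Delta^\circ U^\circ\|+|q^\circ|\le\omega.$$

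Let $k\le j$ be the number of singular values of $U^\circ$ with a nonzero limit, and put $p=j-k$. Let $P$ project onto the top $k$ left singular vectors, and let $O_k$ collect the corresponding right singular vectors. Define

$$\bar U=PU^\circ,\quad\bar\Delta=P^\perp T^*P^\perp,\quad B=\Sigma\bar\Delta,\quad A=\Sigma^{1/2}\bar\Delta\Sigma^{1/2},\quad\mu_i=\lim\mu_i(A).$$

We have $\|U^\circ-\bar U\|\to0$ and $\|\Delta^\circ P\|\to0$. Hence, in Frobenius norm,

$$\Delta^\circ=\bar\Delta+o(1),\qquad T^*=\bar\Delta+\bar U\bar U^\top+o(1).\tag{C.2}$$

Weyl's inequality gives $\mu_i\ge\lim a_{k+i}>0$. Also $\mu_i\le C/\sqrt i$.

**Proposition 2.** *(i) If $p=0$ and $\liminf(\mathcal R(\Phi^\circ)-R_j)>0$, then w.h.p. the block is not calm.*

*(ii) On the event that the block is calm, $\Lambda_j(H)-\Lambda_j(0)=(\mu_1+\dots+\mu_p+o_P(1))H$.*

We prepare the proof with two ingredients.

**Linearization.** Within distance $\omega$ of $\Phi^\circ$, we have $\Sigma S=B+o(1)$ and $-\nabla^2\mathcal R=\mathcal N+o(1)$ in operator norm. Here $\mathcal N$ has the quadratic form

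$$\mathcal N[D,e]=4\langle D,\bar\Delta D\rangle-2\|D\bar U^\top+\bar UD^\top\|^2-(e-2\langle\bar U,D\rangle)^2.$$

We claim that $\mathcal J:=\mathcal P\mathcal N$ and all shifts $B^{[l]}-\gamma$, for fixed $l$ and $\gamma$, are tame.

For (T1), conjugating $\mathcal J$ by $\mathcal P^{1/2}+\zeta$ gives $\mathcal A=\mathcal P^{1/2}\mathcal N\mathcal P^{1/2}$ up to $O(\zeta)$. Conjugating $B^{[l]}$ by $\wedge^l(\Sigma^{1/2}+\zeta)$ gives $A^{[l]}$ up to $O(\zeta)$.

For (T2), note that $\mathcal A$ preserves $\mathcal H=\{(D,e):D=DO_kO_k^\top\}$. On $\mathcal H$ it is dominated by the direct sum of $k$ copies of $A$ and a zero. On $\mathcal H^\perp$ it acts as $A$. So it has $O(\epsilon^{-2})$ distinct eigenvalues above $\epsilon$.

For $A^{[l]}$, we show by induction that the $l$-fold sums of eigenvalues of $A$ leave a gap of uniform length in every real interval of length $\epsilon$. The case $l=0$ is clear. For $l\ge1$, pass to a subinterval of length $\epsilon/4$ at distance at least $\epsilon/4$ from zero. Every sum in it uses one of the boundedly many eigenvalues that are at least $\epsilon/(4l)$. These sums thus lie in boundedly many translates of the $(l-1)$-fold sums. Apply the induction hypothesis to each translate in turn.

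**Reflecting one input.** Call $(\Phi,O)$ *admissible* if $\|\Phi-\Phi^\circ\|\le\omega$, the matrix $O\in\mathbb R^{m\times j}$ has orthonormal columns, $\xi=\wedge^j(UO)\neq0$, and $\|U(I-OO^\top)\|\le\eta$. Let $Q$ collect the left singular vectors of $UO$ in decreasing order. The projector onto its first $k$ columns is $P+o(1)$.

**Lemma 6.** *Start from an admissible pair. Let $v\in\mathbb R^d$ and $g\in\mathbb R^j$ be bounded, with $Q^\top v\to0$ and $v^\top\bar\Delta v\ge c$. Fix $\theta>0$. There are a second run, differing only in its first input, and an event of probability at least $c_\theta$ on which $b'_\eta=b_\eta$ and*

$$U'_\eta-U_\eta=\lambda\big[\Sigma v(U^\top Qg)^\top+O(\theta)\big],\qquad\xi'_\eta-\xi_\eta=\lambda\big[\Sigma v\wedge\iota_{Qg}\xi+O(\theta)\|\xi\|\big],$$

*for some $|\lambda|\ge\eta^3$. On this event, any property that holds w.h.p. for the first run also holds w.h.p. for the second.*

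*Proof.* Changing $v$ by $o(1)$, assume that $Q^\top v=0$. Set

$$z'=z+\kappa v,\qquad\kappa=-2v^\top\Delta z/v^\top\Delta v.$$

This linear involution preserves Lebesgue measure and $z^\top\Delta z$. With the same $\varepsilon$, both runs therefore have the same first residual.

Consider the event that $\|Q^\top z-g\|\le\theta$, $|v^\top\Delta z|\in[1,2]$ and $|v^\top z|\le C_\theta$. Given a bounded value of $Q^\top z$, the Gaussian $v^\top\Delta z$ has bounded mean, and variance between $(v^\top\Delta v)^2/\|v\|^2$ and $C$. So for large $C_\theta$ the event has probability bounded below. On it, $|\|z'\|^2-\|z\|^2|$ is bounded. The Gaussian densities at $z$ and $z'$ are thus comparable, which proves the last assertion.

Now use $z'z'^\top-zz^\top=\kappa(vz^\top+z'v^\top)$ in (A.1) and (A.2), with $\lambda=\eta\mathsf r\kappa/2$. We have $\iota_v\xi=0$ and $\|\Sigma z'\|\|U^\top v\|=O_P(\eta\sqrt\nu)$. Also $U^\top(I-QQ^\top)z=O_P(\eta)$. This gives both formulas.

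Finally, $\mathsf r$ is quadratic in the coordinate of $z$ along $v$, with leading coefficient at least $c$. Thus $\mathbb P(|\mathsf r|\le\eta)\le C\sqrt\eta$. ∎

Call a set $O$ of $j$ right singular vectors of $U^\circ$ *good* if $U^\circ O$ has rank $j$ and $\|U^\circ(I-OO^\top)\|^2\le2(j+1)e^{-\sqrt L}$. Since $H\ll\sqrt L$, Lemma 1 shows that w.h.p. a good $O$ remains admissible throughout a calm block.

*Proof of Proposition 2(i).* We first find an unstable direction. By (C.2), the spectrum of $T^*$ is asymptotically the union of those of $\bar\Delta$ and $\bar U\bar U^\top$. The hypothesis on the risk therefore forces $\mu_1(\bar\Delta)\ge\mathsf s_j(\bar U)^2+c$.

Let $w$ be the top eigenvector of $\bar\Delta$, and $o$ the $j$-th right singular vector of $\bar U$. Then $\mathcal N[wo^\top,0]=4(\mu_1(\bar\Delta)-\mathsf s_j^2)\ge4c$. Since $T^*w=\mu_1(\bar\Delta)w+o(1)$, Assumption 1 lets us replace $w$ by $\mathbf 1\{\Sigma>u\}w$, for a small fixed $u$, while keeping the form above $2c$. So the top eigenvalue $\gamma$ of $\mathcal A$ on $\mathcal H$ is bounded below by a positive constant.

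Let $Y$ be a corresponding unit eigenvector and $(D,e)=\mathcal P^{1/2}Y$. Then $\gamma\le4\langle D,\bar\Delta D\rangle$. So for some column $a$ of $O_k$, the vector $v=P^\perp Da$ has $v^\top\bar\Delta v\ge c$. The bounded vector $\mathcal N\mathcal P^{1/2}Y$ is a left eigenvector of $\mathcal J$ with eigenvalue $\gamma$. Its inner product with $E=(\Sigma va^\top,0)$ is $4\gamma\|v\|^2$. Hence $\|e^{s\mathcal J}E\|\ge ce^{\gamma s}$.

Suppose that, along some sequence of admissible starting pairs, $\Phi$ stays within $\omega$ of $\Phi^\circ$ for one window w.h.p. Apply Lemma 6 with this $v$ and a bounded $g$ such that $U^\top Qg=a+o(1)$. With probability bounded below, both runs stay within $\omega$ of $\Phi^\circ$. Their difference is then $(\mathcal J,o(1))$-driven and starts from $\lambda(E+O(\theta))$. This contradicts Lemma 5(iii).

So the probability of staying for one window is at most $1-c$, uniformly over admissible pairs. Apply the Markov property to the $H/h\to\infty$ windows. ∎

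*Proof of Proposition 2(ii).* If $p=0$, then $\mathcal V_j\asymp1$ throughout a calm block. Assume $p\ge1$ and put $\gamma_*=\mu_1+\dots+\mu_p$.

**Step 1: Upper bound.** Let $Y=U(I-O_kO_k^\top)$. Initially $\mathcal V_j(U)\ge c\mathcal V_p(Y)$. At all times $\pi_{k+i}(U)\le\pi_i(Y)$, so (A.3) gives $\mathcal V_j(U)\le C\mathcal V_p(Y)$. Apply Lemma 5(i) to $\wedge^pY$.

**Step 2: Volumes under the frozen flow.** Let $y_i$ be orthonormal eigenvectors of $\bar\Delta^{1/2}\Sigma\bar\Delta^{1/2}$, and put $\ell_i=\bar\Delta^{1/2}y_i$. Then $\ell_i^\top B=\mu_i(A)\ell_i^\top$ and $\ell_i^\top\Sigma\ell_{i'}=\mu_i(A)\mathbf 1_{i=i'}$. Moreover,

$$e^{sB}=I+\Sigma\bar\Delta^{1/2}\sum_i\frac{e^{s\mu_i(A)}-1}{\mu_i(A)}\,y_i\ell_i^\top.\tag{C.3}$$

Take bounded $d\times j$ matrices $Q$ with $\mathsf s_j(Q)\ge c$, and put $\bar\ell_i=\lim Q^\top\ell_i$. Let $I$ be the set of indices $i$ for which $\bar\ell_i$ is not in the span of its predecessors. Put $\gamma(Q)=\sum_{i\in I}\mu_i$. For any $I'$ with $(\bar\ell_i)_{i\in I'}$ linearly independent, and every fixed $s\ge0$,

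$$c(1+s)^{-j}e^{s\sum_{I'}\mu_i}-o(1)\le\|\wedge^j(e^{sB}Q)\|\le C(1+s)^je^{s\gamma(Q)}+o(1).\tag{C.4}$$

For the upper bound, apply Gram–Schmidt to $(\bar\ell_i)_{i\in I}$ and complete to an orthonormal basis of $\mathbb R^j$. By (C.3), $e^{sB}Q$ maps the basis vector attached to $i\in I$ to a vector of norm at most $C(1+s)e^{s\mu_i}+o(1)$. It maps the remaining ones to vectors of norm at most $C(1+s)+o(1)$. Hadamard's inequality concludes.

For the lower bound, test against $(\ell_i)_{i\in I'}$ to bound the product of the top $|I'|$ singular values. The others are at least $c/(1+s)$, because (C.3) gives $\|e^{-sB}\|_2\le C(1+s)$.

**Step 3: Slow growth is unstable.** Fix $\epsilon\in(0,\gamma_*)$ and put $\epsilon_1=\epsilon/(10p)$. Take $C_*$ from Lemma 5 for $B^{[j]}$ and $\epsilon_1$. Let $\gamma\le\gamma_*-\epsilon$ be a nonnegative multiple of $\epsilon_1$. Call a window *trapped at level $\gamma$* if, for all $s\le h$, we have $\|\Phi_s-\Phi^\circ\|\le\omega$ and

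$$\mathbf 1_{\gamma>0}\,C_*^{-1}e^{(\gamma-\epsilon_1)s}\le\|\xi_s\|/\|\xi_0\|\le C_*e^{(\gamma+\epsilon_1)s}.\tag{C.5}$$

We claim that this has probability at most $1-c$, uniformly over admissible starting pairs.

Otherwise, trapping holds w.h.p. along some sequence of pairs. By (C.1) and (C.4), the associated $Q$ satisfies $|\gamma(Q)-\gamma|\le\epsilon_1$. Since $P\ell_i=0$, all $\bar\ell_i$ lie in $\{0\}^k\times\mathbb R^p$, so $|I|\le p$.

Let $i$ be the first index outside $I$. We have $i\le p$ because $\gamma(Q)<\gamma_*$. Obtain $I^-$ from $I$ by deleting its largest element if $|I|=p$, and set $I^-=I$ otherwise. Let $\mu_{\rm out}$ be the deleted eigenvalue, or zero if nothing was deleted. Then $\epsilon/2\le\gamma_*-\gamma(Q)\le p(\mu_i-\mu_{\rm out})$, so

$$\mu_i+\sum_{l\in I^-}\mu_l\ge\gamma+4\epsilon_1.\tag{C.6}$$

Choose constants $c_l$ so that $v=\ell_i-\sum_{l<i}c_l\ell_l$ has $Q^\top v\to0$. Then $v^\top\Sigma v\ge\mu_i-o(1)$. Writing $v=\bar\Delta^{1/2}y$ with $y$ bounded, we get $v^\top\bar\Delta v\ge\|v\|^4/\|y\|^2\ge c$.

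Choose a unit vector $g\in\{0\}^k\times\mathbb R^p$ orthogonal to $(\bar\ell_l)_{l\in I^-}$. Then $U^\top Qg\to0$. Let the columns of $F$ be an orthonormal basis of $g^\perp\subset\mathbb R^j$, and put $Q'=[\Sigma v,QF]$. We have

$$\mathsf s_j(Q')\ge c,\qquad\Sigma v\wedge\iota_{Qg}\xi=\pm\|\xi\|\wedge^jQ'.$$

In the limit, $Q'^\top v=(v^\top\Sigma v,0)$ and $Q'^\top\ell_l=(*,F^\top\bar\ell_l)$ for $l\in I^-$. These vectors are linearly independent. Since $I^-$ contains $1,\dots,i-1$, the lower bound in (C.4) applies to $Q'$ with $I'=I^-\cup\{i\}$.

Apply Lemma 6 with accuracy $\theta^2$, and consider

$$\mathcal D_s=\Big(\theta^{-1}(\Phi'_s-\Phi_s),\ e^{-(\gamma+\epsilon_1)s}(\xi'_s-\xi_s)/\|\xi_0\|\Big).$$

It starts from $\lambda(E+O(\theta))$ with $E=(0,\pm\wedge^jQ')$. While both runs are trapped, it is $(\mathcal B,C\theta)$-driven for

$$\mathcal B=\mathcal J\oplus(B^{[j]}-\gamma-\epsilon_1).$$

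Indeed, by (C.5) the effect of $\Phi'-\Phi$ on the drift of the second component is at most $C\|\Phi'-\Phi\|\le C\theta\|\mathcal D\|$. Its effect on the noise has second moment at most $C\nu\|\mathcal D\|^2$.

By (C.4) and (C.6), $\liminf\|e^{s\mathcal B}E\|\ge ce^{2\epsilon_1s}$. With probability bounded below, both runs are trapped, and then $\mathcal D$ stays bounded. For small $\theta$ this contradicts Lemma 5(iii), which proves the claim.

**Step 4: Lower bound.** Fix a good $O$. Say that level $\gamma>0$ has been reached once $\|\xi_{s_1}\|\ge C_*e^{\gamma(s_1-s_0)}\|\xi_{s_0}\|$ for some past times $s_0\le s_1$. Level zero is reached initially.

Consider a window of a calm block, and let $\gamma$ be the highest level reached before it. W.h.p., Lemma 5(ii) gives the lower inequality in (C.5) for all such windows. Thus a window that is not trapped raises the level.

By Step 3 and the Markov property, a level above $\gamma_*-\epsilon$ is reached within $\sqrt{H/h}$ windows, w.h.p. on the calm event. This takes time $o(H)$. Lemmas 1 and 5(ii) then give $\|\xi_H\|\ge e^{(\gamma_*-2\epsilon)H}\|\xi_0\|$. The failure probability is $o(1)$ uniformly over good $O$.

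Finally, $\mathcal V_j(U_H)=\sum_O\|\wedge^j(U_HO)\|^2$, where $O$ ranges over $j$-subsets of a full right singular basis of $U^\circ$. Give $O$ the weight $\|\wedge^j(U^\circ O)\|^2/\mathcal V_j(U^\circ)$. The weighted mean of $\|U^\circ(I-OO^\top)\|^2$ is $(j+1)\mathcal V_{j+1}/\mathcal V_j\le(j+1)\pi_j$. So good sets have total weight at least $1/2$. By Markov's inequality, the good sets for which the growth bound fails have weight $o_P(1)$. Hence

$$\mathcal V_j(U_H)\ge\tfrac14e^{2(\gamma_*-2\epsilon)H}\mathcal V_j(U^\circ).$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎

### C.4 Proof of Theorem 1(b)

Proposition 2 applies to a subsequence of any sequence of starting states, so the consequences drawn below hold uniformly over starting states. By the Markov property and Lemma 4, they fail on a fraction $o_P(1)$ of the blocks. By Lemma 2, those blocks contribute $o_P(L)$ to $\Lambda_j$.

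For $j\le m$, put $f_j(t)=(\Lambda_j-\Lambda_{j-1})(tL)/L$. By (A.3), $f_j=\frac1{2L}\log\pi_{j-1}+o(1)$. Using the limiting values of $t_k$ and $\mu_i(A_k)$, define

$$\bar f_j(t)=-1+\sum_{k<j}\mu_{j-k}(A_k)\,\big|[t_k,t_{k+1}]\cap[0,t]\big|.$$

This function is negative before $t_j$ and zero from $t_j$ on.

Let $t^*$ be the supremum of the times up to which $f_j\to\bar f_j$ in probability for every $j$. By Lemma 2, convergence holds at $0$ and at $t^*$. Suppose that $t^*<\bar t$, and let $k=k(t^*)$. Either $k=m$ or $\bar f_{k+1}(t^*)<0$. So there is $u>0$ such that, on $[t^*,t^*+u]$, the function $k(\cdot)$ is constant and w.h.p. $\pi_k\le e^{-\sqrt L}$.

We claim that $\mathcal R_{tL}\le R_k+o_P(1)$ for $t\in(t^*,t^*+u]$. For $k=0$, this follows from Lemma 4 and (A.4).

For $k\ge1$, consider the event $\mathcal R_{tL}>R_k+2\epsilon$. By (A.4), all earlier blocks then start with risk above $R_k+\epsilon$. By Proposition 2 with $j=k$, almost every block between $t^*L$ and $tL$ raises $\Lambda_k$ by at least $a_kH/2$. Since $\Lambda_k(t^*L)=o_P(L)$, this contradicts the boundedness of $U$. So the event has vanishing probability.

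Lemma 3 now gives $M=T^*_{\le k}+o_P(1)$ on compact subsets of $(t^*,t^*+u]$. There, $\Lambda_j=O(1)$ for $j\le k$. For $j>k$, Proposition 2(ii) applies with $A=A_k+o(1)$, so $\Lambda_j$ has asymptotic slope $\sum_{i\le j-k}\mu_i(A_k)$. Convergence thus extends to $t^*+u$, a contradiction.

Hence $f_j\to\bar f_j$ on $[0,\bar t]$. Let $t<\bar t$ be a positive non-jump time. The claim above, applied at $t_{k(t)}$, and (A.4) give $\mathcal R_{tL}\le R_{k(t)}+o_P(1)$. The reverse inequality follows from $\pi_{k(t)}=o_P(1)$ and Lemma 3. ∎

## D SGD Analysis: Aligned teachers

Assume (a). Since case (b) is proved, we may pass to a subsequence on which $\log(1/\eta)\ge c\sqrt L$. Take $\Sigma$ and $T^*$ diagonal, so that $a_i=\sigma_i\tau_i$ and $t_i=1/a_i$. Row $u_i$ of $U$ has drift

$$\sigma_i(\tau_i+q/2-U^\top U)u_i.\tag{D.1}$$

Subscripts such as $U_{>k}$ select rows.

Fix $K\le m$ such that $K=m$ or $t_K>t$, and take $\bar t>\max(t,t_K)+1$. Fix $\kappa\in(\frac1{1+c_0},1)$, and then $J>K$ with $a_{J+1}<(1-\kappa)a_{K+1}$.

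### D.1 The initial phase

Let $s_0=\log^2L$ and $b^0_s=(1-\eta/\delta)^{s/\eta}b_0$. Put

$$\mathsf g_i(s)=\prod_{s'<s}\big(1+\eta\sigma_i(\tau_i+b^0_{s'}/2)\big).$$

Then $\mathsf g_i(s)\asymp e^{a_is}$ for $s\le s_0$, uniformly in $i$.

**Lemma 7.** *At time $s_0$, we have $q=o_P(1)$ and $\|U_{>J}\|=O_P(\mathsf we^{a_{J+1}s_0})$. The vectors $\hat u_i=e^Lu_i/\mathsf g_i$, $i\le J$, are $O_P(1)$. The Gram determinant of $\hat u_1,\dots,\hat u_K$ is bounded away from zero in probability.*

*Proof.* Let $\upsilon=\mathsf w+\eta^{1/3}$, so that $\upsilon e^{Cs_0}\to0$ for every $C$. Lemma 2 and the recursion for $b$ give $\|U\|^2+|b-b^0|\le\upsilon$ on $[0,s_0]$ w.h.p. In particular, $q_{s_0}=o_P(1)$. We kill the process if this bound fails, so that expectations below carry the indicator of survival.

By (D.1), row $i$ has drift $\sigma_i(\tau_i+b^0/2)u_i+O(\upsilon\|u_i\|)$. Its noise has second moment at most $C\sigma_i^2\|U\|^2$. Since $\eta\Gamma^2\le1$, Grönwall's inequality gives

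$$\mathbb E\big(\Gamma^2\|U_{\le J}\|^2+\|U_{>J}\|^2\big)\le C\mathsf w^2e^{Cs},\qquad\text{so}\qquad\mathbb E\|U_{\le J}\|^2\le Ce^{Cs-2L}.$$

Let $\bar N_s=\operatorname{diag}(\mathsf g_l(s))_{l>J}\,U_{>J}(0)$, and let $\mathsf n$ be the supremum of $e^{-2a_{J+1}s}\mathbb E\|U_{>J}\|^2$ over $s\le s_0$. Duhamel's formula and the inequality $\nu\le2\Gamma^2$ give

$$e^{-2a_{J+1}s}\,\mathbb E\|U_{>J}-\bar N_s\|^2\le C(\upsilon^2s_0^2+\eta\nu s_0)\,\mathsf n+C\eta e^{Cs_0}\mathsf w^2.$$

Hence $\mathsf n\le C\mathsf w^2$, and the left side is $o(\mathsf w^2)$.

Put $\mathsf r^0=z^\top T^*z-\operatorname{tr}T^*+b^0+\varepsilon$. For $i\le J$, Duhamel's formula yields

$$\hat u_i=e^Lu_i(0)+\frac{\eta e^L}2\sum_{s<s_0}\frac{\sigma_i}{\mathsf g_i(s+\eta)}\,\mathsf r^0z_i\,\bar N_s^\top z_{>J}+o_P(1).\tag{D.2}$$

Here the drift error and the noise coming from $U_{\le J}$ contribute $O_P(\upsilon e^{Cs_0})$. Replacing $(\mathsf r,U_{>J})$ by $(\mathsf r^0,\bar N)$ costs $o(\eta\Gamma^2)$ in mean square, because $a_i-a_{J+1}\ge c$. Both displayed terms are $O_P(1)$.

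Let $\hat U$ have rows $\hat u_1,\dots,\hat u_K$, and let $\Omega$ be an independent $m\times K$ standard Gaussian matrix. Since $\mathbb E_\Omega\det(\hat U\Omega)^2=K!\det(\hat U\hat U^\top)$, it suffices to bound $|\det(\hat U\Omega)|$ below in probability.

Condition on $\Omega$ and $U_{>J}(0)$. The singular values of $\Omega/\sqrt m$ and of $U_{>J}(0)\Omega/\mathsf w$ are bounded above and below in probability, by the determinant estimate in Lemma 2. The two terms of (D.2) contribute independently to $\hat U\Omega$.

- The first contributes a Gaussian with covariance at least $c/(1+\eta\operatorname{tr}\Sigma)$.
- The second contributes a sum of independent terms, centered by parity, whose fourth moments sum to $O(\eta)$. Its covariance is at least $c\eta\Gamma^2=c\,\eta\operatorname{tr}\Sigma/(1+\eta\operatorname{tr}\Sigma)$.

For the last bound, keep only the terms with $s\le1$, and use $\mathbb E[(\mathsf r^0)^2F^2]\ge c\,\mathbb EF^2$ for quadratic polynomials $F(z)$. This inequality follows from the Paley–Zygmund inequality and $\mathbb P(|\mathsf r^0|\le u)\le C\sqrt u$.

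The two covariance bounds sum to a positive constant. By Lyapunov's central limit theorem, $\hat U\Omega$ is conditionally asymptotic to a nondegenerate Gaussian matrix. Such a matrix is almost surely invertible. ∎

### D.2 Rescaling the rows

Let $G_i(s)=\max(1,\Gamma e^{-\kappa a_is})$ for $i\le J$, and $G_i=1$ otherwise. Put

$$G=\operatorname{diag}(G_i),\qquad V=GU,\qquad\psi_i(s)=\log G_i(s)+a_is-L.$$

Let $\tilde a_i(s)$ be the slope of $\psi_i$ over one step. We use three consequences of these definitions.

- The weight $G_i$ equals one from time $t_iL/(\kappa(1+c_0))<t_iL$ on. So $\psi_i$ vanishes at $t_iL$.
- The ratio $\tilde a_i/a_i\in[1-\kappa,1]$ is nonincreasing in $i\le J$. With the choice of $J$, this gives $\tilde a_i-\tilde a_l\ge c$ for all $i\le K$ and $l>i$.
- For $s\ge s_0$, we have $\eta L(\nu+\sum_{i\le J}G_i^2)\to0$. So Lemma 1 applies to $V$ and its exterior powers while $V$ is bounded.

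The drift of $V$ is $\tilde BV$, where

$$\tilde B=\operatorname{diag}(\tilde a_i)+\tfrac q2\Sigma-\Sigma GMG^{-1}+O(\eta).$$

If $G_1=\dots=G_k=1$ and $\|V_{>k}\|\le1$, then $\|GMG^{-1}-M\|\le C\|V_{>k}\|$.

For a matrix $Y$, let $\phi_{k,p}(Y)$ be the Gram determinant of rows $k+1,\dots,k+p$ divided by $\mathcal V_p(Y)$. It equals $\|\Pi\xi\|^2/\|\xi\|^2$, where $\xi=\wedge^pY$ and $\Pi$ selects this set of rows.

### D.3 Proof of Theorem 1(a)

We construct stopping times $s_k$, $0\le k\le K$, at which the following statements hold.

- **(H1)** $s_k=(t_k+o(1))L$, $\mathcal R\le R_k+o(1)$ and $\|V_{>k}\|=o(1)$.
- **(H2)** There is an $m\times(m-k)$ matrix $F_k$ with orthonormal columns, known at time $s_k$, such that $Y=VF_k$ satisfies, for $1\le p\le K-k$,

$$\phi_{k,p}(Y)\ge c,\qquad\tfrac12\log\mathcal V_p(Y)=\sum_{i=k+1}^{k+p}\psi_i(s_k)+o(L).$$

For $k=0$, take $F_0=I$. By Lemma 7, row $i\le J$ of $V$ is $O_P(e^{\psi_i})$, and $\|V_{>J}\|=O_P(e^{\psi_K})$. Hadamard's inequality and the determinant bound of that lemma give (H1) and (H2) with probability at least $1-\epsilon$, for a constant $c$ depending on $\epsilon$. We condition on this event. All later steps hold w.h.p., and $\epsilon$ is arbitrary.

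Assume (H1) and (H2) for some $k<K$.

**The plateau.** For a small constant $\zeta$, let $\mathcal T_\zeta$ be the first time after $s_k$ at which $\|Y\|\ge\zeta$. We also stop if $\|V_{>k}\|>1$, which (D.3) below rules out. Let $X=UF_k^\perp\in\mathbb R^{d\times k}$. Before $\mathcal T_\zeta$, (A.4) and Lemma 3 give

$$\|XX^\top-T^*_{\le k}\|+|q|+\|U_{>k}\|\le C\zeta.$$

Suppose that $k\ge1$ and $k<i\le J$. By (D.1), the rate of $\|v_i\|^2$, where $v_i$ is row $i$ of $V$, is at most

$$2\sigma_i\big[(\tau_i+|q|/2)\|v_i\|^2-\|Uv_i\|^2\big]+O(\eta).$$

Also $\|Uv_i\|\ge\mathsf s_k(X)\|v_i\|-C\zeta$ and $\mathsf s_k(X)^2\ge\tau_k-C\zeta$. So this rate is negative when $\|v_i\|\ge C'\zeta$. The barrier argument gives

$$\|V_{>k}\|\le C\zeta,\qquad\tilde B=\operatorname{diag}(0_k,\tilde a_{k+1},\tilde a_{k+2},\dots)+O(\zeta)\quad\text{up to }\mathcal T_\zeta.\tag{D.3}$$

For $k=0$, (D.3) is immediate because $V=Y$.

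It follows that the rate of $\phi=\phi_{k,p}(Y)$ is at least $c\phi(1-\phi)-C\zeta$. For small $\zeta$, the barrier argument keeps $\phi$ bounded below. Lemma 1, applied to $\Pi\xi$, now shows for $s_k\le s'\le s\le\mathcal T_\zeta$ that

$$\frac12\log\frac{\mathcal V_p(Y_s)}{\mathcal V_p(Y_{s'})}=\sum_{i=k+1}^{k+p}\big(\psi_i(s)-\psi_i(s')\big)+O\big(1+\zeta(s-s')\big).\tag{D.4}$$

The constants in (D.3) and (D.4) do not depend on $\zeta$.

Take $\zeta'<\zeta$. By (D.4) with $p=1$, the difference $\mathcal T_\zeta-\mathcal T_{\zeta'}$ is bounded. The total error in (D.4) up to $\mathcal T_\zeta$ is therefore $O(\zeta'L)$ for every $\zeta'$, hence $o(L)$. Taking $p=1$ again gives $\mathcal T_\zeta=(t_{k+1}+o(1))L$.

Near this time $G_{k+1}=1$, so

$$\mathcal T_\zeta-\mathcal T_{\zeta'}\le\frac{\log(\zeta/\zeta')+C}{a_{k+1}-C\zeta}.$$

By (D.1), the rate of $\|V_{>k+1}\|^2$ is at most $(2a_{k+2}+|q|)\|V_{>k+1}\|^2+O(\eta)$. Starting from (D.3) at $\mathcal T_{\zeta'}$, we get

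$$\|V_{>k+1}(\mathcal T_\zeta)\|\le C\zeta'(\zeta/\zeta')^{\frac{a_{k+2}+C\zeta}{a_{k+1}-C\zeta}}+o(1).$$

For small $\zeta$, the exponent is below one. Letting $\zeta'\to0$ shows that the left side is $o(1)$.

**Removing one direction.** At time $\mathcal T_\zeta$, let $o$ be the unit vector along row $k+1$ of $Y$. This row has norm at least $c\zeta$. Let $F_{k+1}$ be $F_k$ times an orthonormal basis of $o^\perp$, and put $Y'=VF_{k+1}$. Expanding minors along row $k+1$ gives

$$\phi_{k+1,p}(Y')\ge\phi_{k,p+1}(Y),\qquad\mathcal V_p(Y')\asymp\zeta^{-2}\mathcal V_{p+1}(Y).$$

The first $k+1$ rows of $[X,Yo]$ have determinant at least $c\zeta-C\zeta^2$ in absolute value. Thus the top $(k+1)\times(k+1)$ block $\mathsf M$ of $M$ has determinant bounded below.

**The transition.** For any bounded time after $\mathcal T_\zeta$, the rows $V_{>k+1}$ remain $o(1)$. By Lemma 1 and Grönwall's inequality, $(\mathsf M,b)$ follows the $(k+1)$-dimensional population flow

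$$\dot{\mathsf M}=\Sigma S\mathsf M+\mathsf MS\Sigma,\qquad\dot b=-q/\delta.$$

The dissipation of this flow vanishes only when $q=0$ and $\mathsf M$ is diagonal with entries in $\{0,\tau_i\}$. So the flow converges to one of these finitely many points. At every such point except the global minimum, $\frac d{ds}\log\det\mathsf M=2\operatorname{tr}(\Sigma S)$ would have a positive limit. This is impossible, since $\mathsf M$ is bounded.

Hence the flow converges to the global minimum. By Dini's theorem applied to the risk, the convergence is uniform over our compact set of initial data.

At time $\mathcal T_\zeta+u$, the matrix $\tilde B$ is, up to $o(1)$, the direct sum of a top block of size $k+1$ and a diagonal matrix. It differs from $\operatorname{diag}(0_{k+1},\tilde a_{k+2},\dots)$ by at most $\epsilon(u)+o(1)$, where $\epsilon(u)$ is bounded and tends to zero as $u\to\infty$. So the rate of $\phi=\phi_{k+1,p}(Y')$ is at least

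$$(c-C\epsilon(u))\,\phi(1-\phi)-o(1).$$

Thus $\phi$ stays above a constant that does not depend on $u$. Meanwhile, $\log\mathcal V_p(Y')$ changes by $O(u)$. Setting $s_{k+1}=\mathcal T_\zeta+u_d$, with $u_d\to\infty$ slowly enough, gives (H1) and (H2) for $k+1$.

**Conclusion.** By (H1) and (A.4), $\mathcal R\le R_k+o(1)$ after $s_k$. Between $s_k$ and $\mathcal T_\zeta=(t_{k+1}+o(1))L$, Lemma 3 gives $\mathcal R\ge R_k-C\zeta^2$, and $\zeta$ is arbitrarily small. If $K=m$, then $\mathcal R\ge R_m$ at all times. This proves Theorem 1(a). ∎

**Vanishing $\delta$.** Under the conditions in Remark 1, the reduction to case (b) is not needed. Lemmas 1 and 2 hold with $\nu'=\nu+\delta^{-2}$, and the proof of Lemma 7 is unchanged. If $\delta\to0$, then (A.4) gives $\int q^2\to0$. The limiting flow in the transition then has $q=0$, and the rest of the argument is the same.
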